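\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\tH}{\tilde H}

\begin{document}
\title{The largest number of non-ergodic eigenvectors of structured random matrices $W\tH W$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N\times N$ matrices $H=W\tH W$, where $\tH$ belongs to the Gaussian Orthogonal or Unitary Ensemble and $W$ is a fixed diagonal matrix with condition number at most $\kappa$. We count the eigenvectors that carry a fixed weight $\theta\in(0,1)$ on $\ell$ sites, and maximize their mean number over $W$. The answer changes at an explicit threshold $\theta_c(\kappa)<1/2$. For large $N$ and $\theta$ bounded away from $\theta_c$, the maximum is of order $\min\{N,\sqrt{N\ell}+\ell\ln\kappa\}$ below the threshold. Above it, the order is $\min\{N,\ell\ln(\kappa^2\ell/N)\}$, provided that $\kappa^2\ell/N$ is large. In particular, if $\kappa$ is polynomial in $N$, only a vanishing fraction of the eigenvectors can have a fixed weight on $N^d$ sites with $d<1$.
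\end{abstract}

\section{Introduction}

In the invariant ensembles of Random Matrix Theory every eigenvector is uniformly distributed on the unit sphere. A preferred basis can change this completely. The standard example is the Rosenzweig-Porter model \cite{RP}, in which a diagonal matrix is added to a Gaussian one. It has a phase in which the eigenvectors throughout the bulk of the spectrum are fractal: each occupies about $N^d$ of the $N$ sites, with $0<d<1$ \cite{KKCA}.

A basis can also be singled out by multiplication. This leads to the model
\begin{equation}\label{model}
H=W\tH W,\qquad W=\mathrm{diag}(w_1,\dots,w_N),\qquad v_i=w_i^2>0 .
\end{equation}
Here $N\ge2$, and $\tH$ is real symmetric ($\beta=1$, GOE) or Hermitian ($\beta=2$, GUE), with density proportional to $\exp(-\beta N\,\mathrm{Tr}\,\tH^2/4)$. Truong and Ossipov studied the case $\beta=2$ by supersymmetry, and found choices of $W$ for which the eigenvectors at a given energy are critical or localized \cite{TO1}. In Ref.~\cite{TO2} they took independent Gaussian $w_i$ with standard deviation $N^\gamma$, $0<\gamma<1$. They obtained the fractal dimension $1-\gamma$ at energies of order one, and proposed the ensemble as a multiplicative version of the Rosenzweig-Porter model. However, their density of states at these energies is of order $N^{-\gamma}$. The example thus provides only about $\ell$ eigenvectors occupying $\ell=N^{1-\gamma}$ sites. We ask how many such eigenvectors the best choice of $W$ can produce.

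Complete delocalization has been proved for general variance profiles under conditions that include boundedness of the solution of the Dyson equation \cite{AEK}. For additive deformations, non-ergodic eigenvectors were established in Refs.~\cite{vSW,Ben}, and their moments and extremes were found in Ref.~\cite{FSS}. Ref.~\cite{CEH} allows an arbitrary additive deformation of polynomial size, and bounds the eigenvector components in terms of the solution of the Dyson equation, up to factors $N^\epsilon$. We know of no earlier work on the extremal problem over all $W$.

Let $\psi^\alpha$ be the normalized eigenvectors of $H$ and $E_\alpha$ the eigenvalues. For an integer $1\le\ell\le N$ and $0<\theta<1$ we define
\begin{equation}
\cN(\ell,\theta)=\#\Big\{\alpha:\ \max_{|S|=\ell}\ \sum_{n\in S}|\psi^\alpha_n|^2\ge\theta\Big\}.
\end{equation}
Let $\cN^*$ be the supremum of the mean $\avg{\cN(\ell,\theta)}$ over all $W$ with condition number $\max|w_i|/\min|w_i|\le\kappa$. Put
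\begin{equation}
\theta_c(\kappa)=\frac{\kappa^2-2}{2\kappa^2-2}\quad\text{for }\kappa>\sqrt2,\qquad \theta_c(\kappa)=0\quad\text{for }1\le\kappa\le\sqrt2 .
\end{equation}
Our main result (Theorems \ref{upper} and \ref{lower}) is that, for $\delta>0$ and $N\ge C$,
\begin{equation}\label{main}
\cN^*\asymp
\begin{cases}
\min\{N,\ \sqrt{N\ell}+\ell\ln\kappa\}, & \theta\le\theta_c-\delta,\\[2pt]
\min\{N,\ \ell\ln(\kappa^2\ell/N)\}, & \theta\ge\theta_c+\delta,\quad \kappa^2\ell/N\ge C .
\end{cases}
\end{equation}
The constant $C$ and the constants implied by $\asymp$ depend only on $\theta$ and $\delta$.

Eq.~\eqref{main} shows how far the example of Ref.~\cite{TO2} can be improved. Let $\kappa$ be polynomial in $N$, as it is with high probability for Gaussian $w_i$, and let $\ell=N^{1-\gamma}$. For fixed $\theta>1/2$, the count $N^{1-\gamma}$ can be exceeded by a factor of order $\ln N$ at most. For fixed $\theta<1/2$, it can be raised to order $N^{1-\gamma/2}$ and no further, and a bounded $\kappa$ is enough for this. In neither case do these eigenvectors form a finite fraction of the spectrum. For $\ell\ll N$ a finite fraction requires $\ln\kappa$ to be at least of order $N/\ell$.

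We start from an exact Kac-Rice density for one eigenvector, like the one used for the Rosenzweig-Porter model by Fyodorov, Shcherbina and Shcherbina \cite{FSS}. In place of a saddle-point analysis we compare values of this density along certain curves. This requires no regularity of $W$ and works at all energies.

Section \ref{sec-upper} contains the upper bounds, valid for every $W$. Section \ref{sec-lower} gives two models that attain them, and the consequence for the moments of the eigenvectors. Section \ref{sec-concl} lists what remains open. The Kac-Rice formula and two lemmas about it are proved in the appendices.

\section{Number of non-ergodic eigenvectors for arbitrary $W$}\label{sec-upper}

In this section we prove the following bounds.

\begin{theorem}\label{upper}
Let $0<\delta<1$ and $k\ge1$. There is $C=C(\delta,k)$ such that, for all $N\ge2$, all $1\le\ell\le N$ and all $W$ with condition number at most $\kappa$,
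\begin{align}
\avg{\cN(\ell,\theta)}&\le C\big(\sqrt{N\ell}+\ell\ln\kappa\big)&&\text{if }\theta\ge\delta,\label{up1}\\
\avg{\cN(\ell,\theta)}&\le C\ell\ln\big[1+(\kappa^2\ell/N)^k\big]&&\text{if }\theta\ge\theta_c(\kappa)+\delta.\label{up2}
\end{align}
\end{theorem}

A random $W$ independent of $\tH$ is covered by conditioning. Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $N$, $\ell$ or $W$.

\subsection{Distribution of one eigenvector}

For a real matrix $Z=\mathrm{diag}(z_i)$ and a unit vector $u$ in $\mathbb R^N$ ($\beta=1$) or $\mathbb C^N$ ($\beta=2$), we write
\begin{equation}
\begin{gathered}
x_i=|u_i|^2,\qquad \tau=\frac12\sum_i z_ix_i,\qquad \Phi=\frac{\beta N}{2}\Big(\sum_iz_i^2x_i-2\tau^2\Big),\\
Q=\avg{\big|u^\dagger\,\mathrm{adj}(\tH-Z)\,u\big|^\beta},\qquad \nu_Z(du)=c_N\,e^{-\Phi}Q\,du .
\end{gathered}
\end{equation}
Here $\mathrm{adj}$ is the adjugate matrix, $du$ is the uniform measure on the sphere, and $c_N$ depends only on $N$ and $\beta$.

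For the moment let $H=W\tH W+D$ with real $D=\mathrm{diag}(d_i)$. The equation $H\psi=E\psi$ is equivalent to $\tH u=Zu$, where $u=W\psi/\|W\psi\|$ and $z_i=(E-d_i)/v_i$. We give each eigenvector a uniformly random sign or phase. Appendix \ref{app-KR} shows that, with a suitable $c_N$ and for every measurable $f\ge0$,
\begin{equation}\label{KR}
\Big\langle\sum_\alpha f(E_\alpha,u^\alpha)\Big\rangle=\int dE\int\nu_Z(du)\,f(E,u)\sum_i\frac{x_i}{v_i}.
\end{equation}
The weight of site $n$ is $p_n=|\psi_n|^2=(x_n/v_n)/\sum_i(x_i/v_i)$. Since $\sum_\alpha|\psi_n^\alpha|^2=1$, we can define a probability measure $\PP_n$ by sampling $\tH$ and then choosing $\alpha$ with probability $|\psi_n^\alpha|^2$. We denote its expectation by $\EE_n$. By Eq.~\eqref{KR},
\begin{equation}\label{Pn}
\PP_n(dE,du)=v_n^{-1}x_n\,\nu_Z(du)\,dE .
\end{equation}
The cost of moving mass from site $j$ to site $i$ is measured by
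\begin{equation}
\Delta_{ij}=\frac{\partial\Phi}{\partial x_i}-\frac{\partial\Phi}{\partial x_j}=\frac{\beta N}{2}(z_i-z_j)(z_i+z_j-2\tau).
\end{equation}
The next two lemmas hold for every real $Z$ and are proved in Appendix \ref{app-lem}.

\begin{lemma}\label{transfer}
Let $\mu$ be the probability measure proportional either to $\nu_Z$ or to $x_n\nu_Z$ for some $n$. Let $k\ge1$.

(a) If $i\ne j$ and $a>0$, then $\int(ax_i)^k\,\one\{\Delta_{ij}\ge a\}\,d\mu\le C_k$.

(b) If $J$ is a set of $r\ge1$ sites, $i\notin J$ and $X=x_i+\sum_{j\in J}x_j$, then
\[
\int\Big(\frac{rx_i}{X}\Big)^k\,\one\Big\{\sum_{j\in J}x_j\Delta_{ij}\ge-\frac r{16}\Big\}\,d\mu\le C_k .
\]
\end{lemma}

\begin{lemma}\label{shift}
Let $\xi_n=\sqrt{Nx_n}\,(z_n-\tau)$.

(a) For every measurable set $\mathcal E$ of unit vectors, $\int_{\mathcal E}x_n\,d\nu_Z\le C\sup_{\mathcal E}\sqrt{Nx_n}\,e^{-\xi_n^2/4}$.

(b) With all $z_j$, $j\neq n$, held fixed, $\int_{\mathbb R}dz_n\int\xi_n^4\,x_n\,d\nu_Z\le C$.
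\end{lemma}

By Eq.~\eqref{Pn}, Lemma \ref{transfer} applies under $\PP_n$ conditionally on $E$, so $a$ may depend on $E$. The condition in part (b) holds whenever $\Delta_{ij}\ge-r/16$ for all $j\in J$.

From now on $D=0$. The symmetry $\tH\to-\tH$ gives $\nu_{-Z}=\nu_Z$, so we redefine $z_i=|E|/v_i$. Then $v_n^{-1}dE$ in Eq.~\eqref{Pn} becomes $2\,dz_n$ on $z_n>0$. We order the sites so that $v_1\ge\dots\ge v_N$, and hence $z_1\le\dots\le z_N$. With $\bar v=\sum_iv_ip_i$ we have
\begin{equation}\label{basic}
p_n=\frac{z_nx_n}{2\tau},\qquad \frac{z_n}{\tau}=\frac{2\bar v}{v_n},\qquad z_1\le2\tau=|u^\dagger\tH u|\le\|\tH\| .
\end{equation}
Two elementary inequalities will be used repeatedly:
\begin{align}
\Delta_{nj}&\ge-N(z_n-z_j)^2&&\text{if }(z_n-z_j)(z_n-\tau)\ge0,\label{side}\\
\Delta_{n1}&\ge Nz_n^2/8&&\text{if }z_n\ge4\tau.\label{far}
\end{align}
The first follows from $z_n+z_j-2\tau=2(z_n-\tau)-(z_n-z_j)$, and the second from $z_1\le2\tau\le z_n/2$.

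\subsection{Non-resonant sites}

In the estimates of $\PP_n$ below, $\ell\ge1$ is any real number and $\cH_n$ is the event $p_n\ge1/\ell$. Fix $\lambda\in(1,1.1]$ and divide the sites into the shells
\[
S_m=\{n:\ v_1\lambda^{-m-1}<v_n\le v_1\lambda^{-m}\},\qquad 0\le m\le 2\ln\kappa/\ln\lambda .
\]
We call $n$ resonant if $\tau/\lambda<z_n<\lambda\tau$, and denote this event by $\cR_n$.

Suppose that $z_n\ge\lambda\tau$. Let $J$ consist of the sites that precede $n$ in its shell, and let $r_n=|J|$. For $j\in J$ we have $\tau\le z_j\le z_n$, so $\Delta_{nj}\ge0$. Also $p_n\le\lambda x_n/X$. Lemma \ref{transfer}(b) gives
\begin{equation}\label{nonres}
\PP_n(\cH_n,\ z_n\ge\lambda\tau)\le C\min\{1,(\ell/r_n)^4\}.
\end{equation}
If $z_n\le\tau/\lambda$, the same argument works with the sites that follow $n$ in its shell, for which $z_n\le z_j\le\tau$. Summing over a shell $S$, we find
\begin{equation}\label{nonres-sum}
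\sum_{n\in S}\PP_n(\cH_n\setminus\cR_n)\le C\ell .
\end{equation}

\subsection{Resonant sites}

Here we take $\lambda=1.1$. On $\cR_n$ we then have $1.8z_n\le2\tau\le2.2z_n$ and $p_n\le x_n$. Fix a non-empty shell $S=S_m$ and put
\[
V=v_1\lambda^{-m},\qquad M=\#\{i:v_i>V\},\qquad F=\sum_{i:\,v_i\le V}\frac{v_i}{V},\qquad T_n=Nz_n^2 .
\]
We need three estimates for the sites $n\in S$.

\emph{The size of $T_n$.} Let $\sum'$ run over the sites with $z_i\ge\frac32z_n$, a set that does not depend on $E$. For such a site, on $\cR_n$, we have $z_i-z_n\ge z_i/3$ and $z_i+z_n-2\tau\ge z_i/5$. Thus $\Delta_{in}\ge Nz_i^2/30$, and by Lemma \ref{transfer}(a) the variable $Nz_i^2x_i\one_{\cR_n}$ is bounded in $L^2(\PP_n)$. On $\cR_n$ we also have $1.8z_n\le2\tau\le1.5z_n+\sum'z_ix_i$, so
\[
0.3\,T_n\le{\sum}'\,\frac{v_i}{v_n}\,Nz_i^2x_i .
\]
Since $\sum'v_i/v_n\le\lambda F$, the inequalities of Minkowski and Chebyshev give
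\begin{equation}\label{Ttail}
\PP_n(\cR_n,\ T_n>T)\le C(F/T)^2\qquad(T>0).
\end{equation}

\emph{Small $T_n$.} On $\cR_n$ we have $\Delta_{nj}\ge-1.2\,T_n$ for all $j<n$. If $T_n\le M/20$, this is at least $-(n-1)/16$, because $M\le n-1$. Lemma \ref{transfer}(b) with $J=\{1,\dots,n-1\}$ gives
\begin{equation}\label{Tsmall}
\sum_{n\in S}\PP_n(\cH_n,\cR_n,\ T_n\le M/20)\le C\sum_{n\ge1}\min\Big\{1,\frac{\ell^2}{(n-1)^2}\Big\}\le C\ell .
\end{equation}

\emph{Nearby sites.} We claim that, for every $T>0$,
\begin{equation}\label{crowd}
\sum_{n\in S}\PP_n(\cH_n,\cR_n,\ T_n\le T)^{1/2}\le C\big(\ell+\sqrt{T\ell}\big).
\end{equation}
For an integer $r\ge1$, call $n$ $r$-crowded if $n\pm r\in S$ and $\ln(v_{n-r}/v_{n+r})\le\frac15\sqrt{r/T}$. These logarithms sum over $n$ to at most $2r\ln\lambda\le r/5$. Hence at most $2r+\sqrt{rT}$ sites of $S$ are not $r$-crowded.

If $n$ is $r$-crowded and $T_n\le T$, then $N(z_n-z_j)^2\le\lambda^2r/25\le r/16$ for $|j-n|\le r$. By Eq.~\eqref{side}, the condition of Lemma \ref{transfer}(b) holds for the $r$ predecessors of $n$ when $z_n\ge\tau$, and for its $r$ successors otherwise. The probability in Eq.~\eqref{crowd} is therefore at most $C(\ell/r)^4$.

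Now group the sites by the least $h\in\{0,1,\dots\}$ for which they are not $2^h\lceil\ell\rceil$-crowded. Group $h$ has at most $C(2^h\ell+\sqrt{2^h\ell T})$ members, and each contributes at most $C4^{-h}$ to the sum. This proves Eq.~\eqref{crowd}.

We combine the three estimates with $T_0=\max\{F,M/20\}$. For $T_n\le T_0$ we use Eq.~\eqref{crowd} if $T_0=F$, and Eq.~\eqref{Tsmall} otherwise. For $T<T_n\le2T$ with $T=2^hT_0$, we write the probability as a product of two square roots and apply Eq.~\eqref{Ttail} to one and Eq.~\eqref{crowd} to the other. This range contributes at most $C(F/T)(\ell+\sqrt{T\ell})$. Summing over $h\ge0$ gives
\begin{equation}\label{res-sum}
\sum_{n\in S}\PP_n(\cH_n,\cR_n)\le C\big(\ell+\sqrt\ell\,F/\sqrt{T_0}\big).
\end{equation}

The last term telescopes over the shells. The decreasing function $g(V)=\sum_iv_i/(v_i+V)$ satisfies
\[
0\le g\le N,\qquad g(V/\lambda)-g(V)\ge F/44,\qquad g(V/\lambda)\le M+\lambda F\le22\,T_0 .
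\]
Therefore $F/\sqrt{T_0}\le C[\sqrt{g(V/\lambda)}-\sqrt{g(V)}]$, and the sum over all shells is at most $C\sqrt N$. Adding Eqs.~\eqref{nonres-sum} and \eqref{res-sum} over the at most $C(1+\ln\kappa)$ shells, we obtain
\begin{equation}\label{heavy}
\sum_n\PP_n(p_n\ge1/\ell)\le C\big(\sqrt{N\ell}+\ell\ln\kappa\big).
\end{equation}
Here we used $\ell\le\sqrt{N\ell}$ for $\ell\le N$. For $\ell>N$ the bound is trivial.

An eigenvector counted by $\cN(\ell,\theta)$, with $\theta\ge\delta$, has weight at least $\delta/2$ on the sites where $p_n\ge\delta/(2\ell)$. Hence $\avg{\cN}\le(2/\delta)\sum_n\PP_n(p_n\ge\delta/(2\ell))$, and Eq.~\eqref{up1} follows.

\subsection{Weights above the threshold}

Now take $\lambda=1+\delta/10$, and rescale $W$ so that $v_N=1$. By Eq.~\eqref{basic}, a resonant site has $v_n$ close to twice the mean $\bar v$. Markov's inequality limits the weight of such sites, and this is the origin of $\theta_c$.

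Precisely, $z_n<\lambda\tau$ means that $v_n>v_*$, where $v_*=2\bar v/\lambda>3/2$. If there are such sites, then $v_*<\kappa^2$. Markov's inequality for $v_n-1$ bounds their total weight by
\[
\frac{\bar v-1}{v_*-1}=\frac{v_*-2}{2(v_*-1)}+\frac{(\lambda-1)v_*}{2(v_*-1)}\le\theta_c+\frac\delta2 .
\]
If $\theta\ge\theta_c+\delta$, a counted eigenvector thus has weight at least $\delta/4$ on the sites with $z_n\ge\lambda\tau$ and $p_n\ge\delta/(4\ell)$. Consequently
\begin{equation}\label{reduce}
\avg{\cN(\ell,\theta)}\le\frac4\delta\sum_n\PP_n\Big(p_n\ge\frac{\delta}{4\ell},\ z_n\ge\lambda\tau\Big).
\end{equation}

We complement Eq.~\eqref{nonres} by the bound
\begin{equation}\label{Kn}
\PP_n(\cH_n,\ z_n\ge\lambda\tau)\le C_{\delta,k}\,(\ell K_n/N)^k,\qquad K_n=\max\{v_1/v_n,\ v_n/v_N\}.
\end{equation}
By summing a geometric series, it suffices to prove this with $\cH_n$ replaced by $1/\ell\le p_n<2/\ell$. Put $T=(N-1)/(16\ell K_n)$ and $Y=Nz_n^2x_n$. We may assume $T\ge1$. We split the event into three parts and show that each has probability at most $CT^{-k}$.

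(i) $Y\le T$. We have $\Delta_{nj}\ge-N\max\{z_n,z_j\}^2\ge-NK_nz_nz_j$ for every $j$. This follows from Eq.~\eqref{side} when $z_j\le z_n$, and from $\tau\ge0$ otherwise. Hence
\[
\sum_{j\ne n}x_j\Delta_{nj}\ge-2\tau NK_nz_n=-K_nY/p_n\ge-(N-1)/16 .
\]
Since $p_n\le K_nx_n$, we also have $(N-1)x_n\ge16T$. Apply Lemma \ref{transfer}(b) with $J$ the set of all other sites.

(ii) $Y>T$ and $z_n\ge4\tau$. Apply Eq.~\eqref{far} and Lemma \ref{transfer}(a) with $a=Nz_n^2/8$.

(iii) $Y>T$ and $\lambda\tau\le z_n<4\tau$. Now $1/(2\ell)\le x_n\le4/\ell$. In terms of $h=z_n\sqrt{N/\ell}$ we have $h^2/2\le Y\le4h^2$ and $\xi_n^2\ge(1-1/\lambda)^2Y\ge ch^2$. We apply Lemma \ref{shift}(a) at each energy and integrate over $z_n$ in Eq.~\eqref{Pn}. The probability is at most $C\int_{\sqrt T/2}^\infty e^{-ch^2}dh\le CT^{-k}$.

This proves Eq.~\eqref{Kn}. The geometric mean of Eqs.~\eqref{nonres} and \eqref{Kn}, the latter with exponent $2k$, is the bound
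\[
\PP_n(\cH_n,\ z_n\ge\lambda\tau)\le C\min\{1,(\ell/r_n)^2\}\,\min\{1,\ell K_n/N\}^k .
\]
If $S_{m_*}$ is the last non-empty shell, then $K_n\le\kappa^2\lambda^{1-\min\{m,m_*-m\}}$ on $S_m$. Summing first within each shell, we get
\[
\sum_n\PP_n(\cH_n,\ z_n\ge\lambda\tau)\le C\ell\sum_{m\ge0}\min\Big\{1,\frac{\kappa^2\ell}{N\lambda^m}\Big\}^k\le C\ell\ln\big[1+(\kappa^2\ell/N)^k\big].
\]
Replacing $\ell$ by $4\ell/\delta$ changes only the constant. Eq.~\eqref{reduce} now gives Eq.~\eqref{up2}, and Theorem \ref{upper} is proved.

\section{Models with random and with graded $W$}\label{sec-lower}

We now show that the bounds are attained.

\begin{theorem}\label{lower}
Let $\theta,\delta\in(0,1)$. There are $c,C>0$, depending only on $\theta$ and $\delta$, such that for $N\ge C$ and $1\le\ell\le N$,
\begin{align}
\cN^*&\ge c\sqrt{N\ell}&&\text{if }\theta\le\theta_c(\kappa)-\delta,\label{low1}\\
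\cN^*&\ge c\min\{N,\ \ell\ln(\kappa^2\ell/N)\}&&\text{if }\kappa^2\ell/N\ge C.\label{low2}
\end{align}
\end{theorem}

Since $\cN\le N$ and $\ell\ln(N/\ell)\le\sqrt{N\ell}$, Theorems \ref{upper} and \ref{lower} together give Eq.~\eqref{main}.

\subsection{Random spikes}

A single site with $v>2$, among sites with $v=1$, creates outliers of the Baik-Ben Arous-P\'ech\'e type \cite{BBP}. They lie at $\pm v/\sqrt{v-1}$ and have weight $\vartheta(v)=(v-2)/(2v-2)$ on that site. The same expressions are known for high-degree vertices of Erd\H os-R\'enyi graphs \cite{ADK}. For partial localization in additive models, see Ref.~\cite{LS}. We show that one can insert a number of such sites of order $\sqrt{N\ell}$ before the outliers spread over more than $\ell$ of them.

Define $2<v_-<v_+\le\kappa^2$ by $\vartheta(v_-)=\theta+\delta/2$ and $\vartheta(v_+)=\theta+3\delta/4$. Let $\eta>0$ be a small constant and $s=\lceil\eta\sqrt{N\ell}\rceil$. For large $N$ we have $s\le2\eta\sqrt{N\ell}\le2\eta N$. We drop the ordering of the sites and call $1,\dots,s$ the spikes. For these we take $t_i=1/v_i$ independent and uniform on $[1/v_+,1/v_-]$. All other $v_i$ equal $1$. A bar denotes the average over the $t_i$, and it suffices to bound $\overline{\avg{\cN}}$ from below. The constants $C$ in this argument do not depend on $\eta$.

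Choose $2<E_-<E_+$ such that $E_-<v/\sqrt{v-1}<E_+$ for all $v\in[v_-,v_+]$. An eigenvector is an outlier if $E_-<|E_\alpha|<E_+$. We write $\cO$ both for this event and for the set of outliers. Let $P_\alpha$ be the total weight of $\psi^\alpha$ on the spikes.

\emph{Weight on the spikes.} If $\eta$ is small and $N$ is large, then
\begin{equation}\label{atom}
\PP_i(\cO)\ge2\theta+\delta/2
\end{equation}
for every spike $i$ and all values of the $t_j$. By compactness, it is enough to check this along sequences with $N\to\infty$, $s/N\to0$ and $v_i\to v$. Let a prime denote removal of site $i$, and let $b$ be the $i$th column of $\tH$ without its diagonal entry. For $\mathrm{Im}\,\zeta>0$,
\[
[(H-\zeta)^{-1}]_{ii}=\big[v_i\tH_{ii}-\zeta-v_i\,b^\dagger W'(H'-\zeta)^{-1}W'b\big]^{-1}.
\]
The matrix $W'(H'-\zeta)^{-1}W'$ is bounded and independent of $b$. It differs from $(\tH'-\zeta)^{-1}$ by a matrix of rank $O(s)$. The quadratic form therefore converges in probability to the Stieltjes transform $G(\zeta)$ of the semicircle law, which satisfies $\zeta=-G-1/G$.

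So the law of $E$ under $\PP_i$ converges weakly to the measure with Stieltjes transform $-1/(\zeta+vG)$. This function has poles where $G^2=1/(v-1)$, that is, at $\zeta=\pm v/\sqrt{v-1}$. There $G'=1/(v-2)$, so each atom has mass $1/(1+vG')=\vartheta(v)\ge\theta+\delta/2$. This proves Eq.~\eqref{atom}.

By interlacing, $|\cO|\le2s$ unless $\|\tH\|>E_-$, and the latter event has exponentially small probability. Summing Eq.~\eqref{atom} over the spikes gives
\begin{equation}\label{excess}
\Big\langle\sum_{\alpha\in\cO}(P_\alpha-\theta)\Big\rangle\ge s\delta/2-o(1).
\end{equation}

\emph{Distant spikes rarely share an outlier.} Put $\rho=\eta\ell/s$ and, with all indices running over the spikes,
\[
J_i=\{j:|t_j-t_i|\le\rho\},\qquad U_i=\sum_{j\notin J_i}\frac1{N(t_i-t_j)^2},\qquad B=\sum_{\alpha\in\cO}\sum_i\sum_{j\notin J_i}|\psi_i^\alpha|^2|\psi_j^\alpha|^2 .
\]
By Markov's inequality for $|J_i|-1$, the probability that $|J_i|>\ell$ is at most $Cs\rho/\ell=C\eta$. Since $s/(N\rho)\le4\eta$ and $s\rho\ge\eta$, independence gives
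\[
\overline{U_i^2}\le C\Big(\frac{s^2}{N^2\rho^2}+\frac{s}{N^2\rho^3}\Big)\le C\eta .
\]

By symmetry, $B$ is at most twice the sum of its terms with $x_j\le x_i$. For these we use $p_j\le v_+x_j$, and $|z_i-z_j|\ge|t_i-t_j|$ on $\cO$. If $|z_i-\tau|\ge|z_i-z_j|/4$, then
\[
x_j\le x_i\le\frac{16\,\xi_i^2}{N(z_i-z_j)^2}.
\]
Otherwise $\Delta_{ji}\ge N(z_i-z_j)^2/4$. By Lemma \ref{transfer}(a), this case contributes at most $C/[N(z_i-z_j)^2]$ to the mean of $x_j$ under $\PP_i$ at fixed $E$. Altogether,
\[
\avg{B}\le C\sum_iU_i\,\EE_i\big[(1+\xi_i^2)\one_{\cO}\big].
\]
At a fixed outlier energy, the average over $t_i$ is an integral over $z_i=|E|t_i$ with bounded density. Eq.~\eqref{Pn} and Lemma \ref{shift}(b) then give $\overline{\EE_i[\xi_i^4\one_{\cO}]}\le C$. The Cauchy-Schwarz inequality yields $\overline{\avg B}\le Cs\sqrt\eta$.

\emph{Counting.} Expand $P_\alpha^2$ as a double sum over spikes $i,j$. The terms with $j\in J_i$ and $|J_i|\le\ell$ add up to at most $\theta P_\alpha$ if $\alpha$ is not counted by $\cN$, and to at most $1$ if it is. Hence
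\[
\sum_{\alpha\in\cO}(P_\alpha^2-\theta P_\alpha)\le\cN(\ell,\theta)+\#\{i:|J_i|>\ell\}+B .
\]
We have $P^2-\theta P\ge\theta(P-\theta)$ for all $P$. By Eq.~\eqref{excess},
\[
\overline{\avg{\cN(\ell,\theta)}}\ge s\big(\theta\delta/2-C\sqrt\eta\big)-o(1).
\]
Choosing $\eta$ small and then $N$ large proves Eq.~\eqref{low1}.

\subsection{Graded blocks}

Exponentially varying weights were noted in Ref.~\cite{TO1} to localize the eigenvector at zero energy. We use a block version of this choice.

We need the following Wegner estimate \cite{APSSS}. For every fixed real symmetric matrix $D$ and every interval $I$, the mean number of eigenvalues of $\tH+D$ in $I$ is at most $CN|I|$, with $C$ absolute. Apply Eq.~\eqref{KR} with all $v_i=1$ and $D=-Z$. Since $\nu_Z$ is continuous in $Z$, we get
\begin{equation}\label{wegner}
\int d\nu_Z\le CN\qquad\text{for every }Z .
\end{equation}

As $\cN$ increases with $\ell$, it suffices to prove Eq.~\eqref{low2} for $\ell\le N/2$. Let $A$ be a large constant, assume $\kappa^2\ell/N\ge A^2$, and put
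\[
L=\min\Big\{\Big\lfloor\frac N{2\ell}\Big\rfloor,\ \Big\lfloor\frac{\ln(\kappa^2\ell/N)}{2\ln A}\Big\rfloor\Big\}\ge1 .
\]
The first $N-L\ell\ge N/2$ sites form a block $B_0$, on which $v=N/\ell$. The others form blocks $B_1,\dots,B_L$ of $\ell$ sites, with $v=A^{-2m}$ on $B_m$. The condition number is at most $\kappa$. To $B_m$, $m\ge1$, we assign the window $A^{-2m-1}\le|E|<A^{-2m+1}$. The windows are disjoint. For $n\in B_m$, the energy is in the window of $B_m$ exactly when $1/A\le z_n<A$.

We show that this fails with $\PP_n$-probability at most $C/A$, with $C$ absolute. By Eq.~\eqref{basic}, $\PP_n(2\tau>A/32)\le32\langle\|\tH\|\rangle/A\le C/A$. Let $\mathcal E$ be the complementary event $2\tau\le A/32$.

If $z_n<1/A$, then on $\mathcal E$ we have $\Delta_{nj}\ge-2\tau Nz_n\ge-|B_0|/16$ for all $j\in B_0$. Lemma \ref{transfer}(b) for $\nu_Z$ and Eq.~\eqref{wegner} give $\int_{\mathcal E}x_n\,d\nu_Z\le C$.

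If $z_n\ge A$, then Eq.~\eqref{far} holds on $\mathcal E$. Lemma \ref{transfer}(a) and Eq.~\eqref{wegner} give $\int_{\mathcal E}x_n\,d\nu_Z\le C/z_n^2$.

Integrating these two bounds over $z_n$ proves the claim. For the sites of $B_0$, Eqs.~\eqref{Pn} and \eqref{wegner} give directly
\[
\sum_{n\in B_0}\PP_n(|E|<1/A)\le C\ell/A .
\]

Consider all eigenvectors whose energies lie in one of the windows. On average, their total weight on the blocks of their own windows is at least $L\ell(1-C/A)$, so their mean number is at least as large. Their total weight on all other sites is on average at most $CL\ell/A$. Each one that is not counted by $\cN$ contributes more than $1-\theta$ to the latter total. Therefore
\[
\avg{\cN(\ell,\theta)}\ge L\ell\Big(1-\frac{C}{A(1-\theta)}\Big)\ge\frac{L\ell}2
\]
for large $A$. This proves Eq.~\eqref{low2} and completes the proof of Theorem \ref{lower}.

\subsection{Moments of the eigenvectors}

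The moments in Ref.~\cite{TO2} are taken at a fixed energy. Our bounds determine how slowly their average over the spectrum can decay.

\begin{corollary}
Let $q>1$ be fixed, $\kappa\ge2$ and $\ln\kappa=N^{o(1)}$. Then, with the supremum over condition numbers at most $\kappa$,
\[
\sup_W\ \frac1N\Big\langle\sum_{\alpha,n}|\psi_n^\alpha|^{2q}\Big\rangle=N^{-\min\{q-1,\,1/2\}+o(1)} .
\]
\end{corollary}

To prove the upper bound, write the mean of the sum as
\[
\sum_n\EE_n\,p_n^{q-1}=(q-1)\int_1^\infty\ell^{-q}\sum_n\PP_n(p_n\ge1/\ell)\,d\ell .
\]
By Eq.~\eqref{heavy}, the last sum is at most $N^{o(1)}\sqrt{N\ell}$ for $\ell\le N$, and it never exceeds $N$. The integral is thus at most $N^{o(1)}(N^{1/2}+N^{2-q})$. For the lower bound, every unit vector has $\sum_n|\psi_n|^{2q}\ge N^{1-q}$. The lower bound $cN^{-1/2}$ follows from Eq.~\eqref{low1} with $\ell=1$ and $\theta=1/4<\theta_c(2)$.

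\section{Conclusions}\label{sec-concl}

In the two regimes of Eq.~\eqref{main} we have found, up to constants, the largest mean number of eigenvectors of $W\tH W$ with weight $\theta$ on $\ell$ sites. For polynomial condition numbers the analogy with the Rosenzweig-Porter model is confined to a vanishing part of the spectrum. The spectrally averaged moments then keep their ergodic exponent for $1<q\le3/2$, whatever $W$ is.

Since $k$ in Eq.~\eqref{up2} is arbitrary, the bounds also decide when even one such eigenvector can appear. Let $\ell=\lceil N^d\rceil$ with $0\le d<1$, and fix $\theta$. If $\kappa\le\sqrt2$, the probability that $\cN\ge1$ decays faster than any power of $N$. By Eq.~\eqref{low1}, the constant $\sqrt2$ cannot be increased. If $\theta>1/2$ and $\kappa=N^a$, the same decay holds for $d<1-2a$, while Eq.~\eqref{low2} produces such eigenvectors for $d>1-2a$.

We have not determined the order of $\cN^*$ at $\theta=\theta_c$. Above the threshold we have only an upper bound when $\kappa^2\ell/N<C$. The proofs rely on the Gaussian distribution, and it is open whether Eq.~\eqref{main} holds for other Wigner matrices.

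\appendix
\section{Derivation of Eq.~\eqref{KR}}\label{app-KR}

For $W=I$ and $\beta=2$ the formula is Proposition 3.1 of Ref.~\cite{FSS}, and the general case is similar. The spectrum of $H$ is almost surely simple. Its eigenpairs are the zeros of $(E,u)\mapsto(\tH-Z)u$, with $u$ taken modulo sign or phase. This Gaussian field takes values in $\mathbb Ru\oplus u^\perp$ and is non-degenerate there. The Kac-Rice formula \cite[Chapter 6]{AW}, applied in local charts, gives the intensity of the zeros as the density of the field at zero times the conditional mean of the absolute Jacobian.

By invariance, $u^\dagger\tH u$, the component of $\tH u$ in $u^\perp$, and the compression of $\tH$ to $u^\perp$ are independent. The density of $\tH u$ at $Zu$ is a constant times
\[
\exp\Big\{-\frac{\beta N}4\Big[(2\tau)^2+2\big(\|Zu\|^2-(2\tau)^2\big)\Big]\Big\}=e^{-\Phi}.
\]
At a zero, the derivative of the field is
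\[
(\dot E,\dot u)\mapsto-\dot E\,W^{-2}u+(\tH-Z)\dot u,\qquad\dot u\in u^\perp .
\]
The second term lies in $u^\perp$, so the derivative is block triangular. The determinant of the compression of $\tH-Z$ to $u^\perp$ equals $u^\dagger\mathrm{adj}(\tH-Z)u$. The absolute Jacobian is therefore $|u^\dagger\mathrm{adj}(\tH-Z)u|^\beta\sum_ix_i/v_i$. It is independent of $\tH u$, and its mean is $Q\sum_ix_i/v_i$. This gives Eq.~\eqref{KR}.

\section{Proofs of Lemmas \ref{transfer} and \ref{shift}}\label{app-lem}

We use only one property of $Q$, a Remez-type inequality. If $R$ is an average of absolute values of polynomials of degree at most $d$, then for every interval $I$ and every real $t$,
\begin{equation}\label{remez}
R(t)\le C_d\Big(1+\frac{\mathrm{dist}(t,I)}{|I|}\Big)^d\frac1{|I|}\int_IR .
\end{equation}
For one polynomial and $I=[0,1]$ this follows from the equivalence of norms in finite dimension. Rescaling and averaging give the general case. The substitution $t=\tan(\phi/2)$ shows that Eq.~\eqref{remez} also holds on $[0,\pi/2]$, with $d=14$, for trigonometric polynomials of degree at most $7$.

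\medskip\noindent\emph{Proof of Lemma \ref{transfer}.} In part (a) put $J=\{j\}$, $r=1$ and $X=x_i+x_j$. Part (b) is trivial for $r=1$, so there we assume $r\ge2$. Write
\[
u_i=\sqrt X\,\omega\sin\phi,\qquad(u_j)_{j\in J}=\sqrt X\,\hat u\cos\phi,\qquad|\omega|=\|\hat u\|=1 .
\]
Condition on $X$, $\omega$, $\hat u$ and the remaining components. The density of $\phi\in(0,\pi/2)$ is proportional to $\chi R$. Here $\chi=e^{-\Phi}\cos^{\beta r-1}\phi$, and $R$ is $Q\sin^{\beta-1}\phi$ or $x_nQ\sin^{\beta-1}\phi$. Thus $R$ is an average of absolute values of trigonometric polynomials of degree at most $7$.

Put $y=\sin^2\phi=x_i/X$. Since $\tau$ is affine in $y$, the function $\Phi$ is concave in $y$. Its derivative is $(1-y)^{-1}\sum_{j\in J}x_j\Delta_{ij}$. A lower bound on the derivative at $y$ therefore holds at every $y'\le y$.

Let $y$ satisfy the condition in the indicator, and let $y'\le y$. In case (a) we get
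\begin{equation}\label{decay}
\chi(y)\le e^{-b(y-y')}\chi(y')
\end{equation}
with $b=aX$. In case (b), put $\sigma=(y-y')/(1-y)$. Since $(\beta r-1)/2\ge r/4$,
\begin{equation}\label{decay2}
\frac{\chi(y)}{\chi(y')}\le(1+\sigma)^{-r/4}e^{r\sigma/16}\le e^{-r\sigma/20}\qquad\text{for }\sigma\le3 .
\end{equation}
If $y\le3/4$, then $y-y'\le\sigma\le3$, so Eq.~\eqref{decay} holds with $b=r/20$.

We first bound the mean of $(by)^k$ over the points where Eq.~\eqref{decay} has been established. Those with $by\le1$ contribute at most $1$. If $b>1$, define $\phi_0$ by $\sin^2\phi_0=1/b$. At the remaining points, Eqs.~\eqref{remez} and \eqref{decay} give
\[
\chi R(\phi)\le Ce^{-by}\Big(\frac{\phi}{\phi_0}\Big)^{14}\frac1{\phi_0}\int_0^{\phi_0}\chi R .
\]
As $by\asymp(\phi/\phi_0)^2$, multiplying by $(by)^k$ and integrating over $\phi$ gives at most $C_k\int\chi R$. This proves (a), and it proves (b) on the set $y\le3/4$.

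It remains to treat $y>3/4$ in case (b). Then $\phi=\pi/2-t$ with $t<\pi/6$. Compare with the points $\phi'=\pi/2-t'$, where $3t/2\le t'\le2t$. For them $1+\sigma=\sin^2t'/\sin^2t\in[2,4]$. Eqs.~\eqref{remez} and \eqref{decay2} give
\[
\chi R(\pi/2-t)\le\frac{Ce^{-r/20}}{t}\int_{3t/2}^{2t}\chi R(\pi/2-t')\,dt' .
\]
Integrating over $t$ and exchanging the integrals, we see that this part of the event has probability at most $Ce^{-r/20}$. Its contribution is at most $Cr^ke^{-r/20}\le C_k$. \hfill$\square$

\medskip\noindent\emph{Proof of Lemma \ref{shift}.} We first derive a form of spectral averaging \cite{SW}. Fix $z_j$ for $j\ne n$. In Eq.~\eqref{Pn} choose $v_n=1$, $d_n=0$, and $v_j=1/\epsilon$, $d_j=-z_j/\epsilon$ for $j\ne n$. The diagonal of $Z$ then consists of $E$ and the numbers $z_j+\epsilon E$. Since $\PP_n$ has total mass one, Fatou's lemma as $\epsilon\to0$ gives
\begin{equation}\label{average}
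\int_{\mathbb R}dz_n\int x_n\,d\nu_Z\le1 .
\end{equation}

Now fix $u$ with $x_n>0$ and vary $z_n$. We have $\partial\xi_n/\partial z_n=\sqrt{Nx_n}\,(1-x_n/2)$ and $\partial\Phi/\partial z_n=\beta Nx_n(z_n-\tau)$. Hence
\[
\Phi=\frac{\beta\,\xi_n^2}{2-x_n}+\text{const},\qquad\frac12\le\frac{\beta}{2-x_n}\le2 .
\]
The adjugate is affine in $z_n$, so $Q$ is an average of absolute values of polynomials of degree at most $2$ in $\xi_n$. Eq.~\eqref{remez} on the interval $|\xi_n|\le1$ gives
\[
e^{-\Phi}Q\le C\sqrt{Nx_n}\,e^{-\xi_n^2/4}\int_{\mathbb R}\big(e^{-\Phi}Q\big)(z_n')\,dz_n' .
\]
For (a), multiply by $c_Nx_n$, integrate over $\mathcal E$ and use Eq.~\eqref{average}. For (b), first multiply by $\xi_n^4$ and integrate over $z_n$, using $\int\sqrt{Nx_n}\,\xi_n^4e^{-\xi_n^2/4}dz_n\le C$. Then proceed as in (a). \hfill$\square$

\end{document}
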